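# Quasi-Polynomial Sample Complexity of Causal Ordering in Dense, Smooth, Well-Conditioned Gaussian Additive Noise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordering-based methods such as CaPS find leaf nodes from the expected Hessian of the log-density of all remaining variables. Without sparsity or a prescribed functional form, standard bounds for estimating such quantities are exponential in the number of variables $d$. This paper shows that the exponential cost can be avoided for Gaussian additive noise models that are well conditioned and whose Jacobian is Lipschitz in Frobenius norm. The relations may be linear or nonlinear, with no bound on in-degree, depth or order of interaction. If the population leaf criterion has margin $\Delta$ and the regularity constants are fixed, then $\exp(O(\Delta^{-1}\log^6(d/\Delta)))$ samples recover a topological ordering and estimate all parent scores to within $\Delta$. Conversely, for small $\Delta\ge d^{-1/3}$, every method needs $d^{\Omega(1/(\Delta\log(1/\Delta)))}$ samples. In this range, the logarithm of the minimax sample size is therefore $1/\Delta$ up to polylogarithmic factors. The guarantee is statistical: the estimator uses an exhaustive search and is not computationally efficient.

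## 1 Introduction

Ordering-based causal discovery first sorts the variables and then selects the parents of each one. CaPS, introduced by Xu, Li, Liu and Gui [1], performs both tasks with the diagonal of the expected Hessian of the log-density. Under conditions on the noise variances or the effect sizes, its largest entry marks a leaf. Its change when a leaf is deleted gives the *parent scores* of that leaf. Neither fact depends on whether the relations are linear.

These are statements about the population. To use them, one must estimate a functional of an unknown $d$-dimensional density. For Lipschitz relations, the nonparametric ordering guarantee of Gao, Ding and Aragam [2] needs $\exp(O(d\log d))$ samples. Kang et al. [3] point out that leaf-first criteria query high-dimensional marginals, and avoid them by bounding the in-degree. This leaves a basic question: can a criterion that assumes no functional form be used on a large, dense graph without exponentially many samples?

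We show that it can, under dimension-free bounds on the conditioning and on two derivatives. The method adds Gaussian noise of inverse polylogarithmic size to the data and rests on two facts. First, the perturbed distribution can be learned in total variation from quasi-polynomially many samples. Second, the perturbation barely changes the expected Hessian, although it moves each sample by a distance of nearly $\sqrt d$. The proof of the second fact proceeds along the causal ordering.

**Contributions.** For Gaussian additive noise models satisfying these regularity bounds (Assumption 1):

1) The expected Hessian diagonals of all ancestral marginals can be estimated to any fixed accuracy from quasi-polynomially many samples (Theorem 1).

2) Given a population margin, this recovers an ordering and the parent scores. The result covers the CaPS criterion and a nonlinearity criterion that needs no ordering of the variances (Theorem 2, Corollary 1).

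3) For the CaPS margin $\Delta\ge d^{-1/3}$, the exponent of the sample size is optimal up to polylogarithmic factors (Theorem 3).

## 2 Related Work

**Causal discovery for SEMs.** Nonlinear additive noise models are identifiable under mild conditions [4]. Mixtures of linear and nonlinear edges are characterized in [5] for mechanisms that are sums of univariate functions. High-dimensional guarantees are known for linear [6] and sparse additive [7] mechanisms. The bound in [2] allows much more general noise than ours, and becomes polynomial under sparsity or Hölder smoothness of order $d/2$. We use Gaussian noise and two derivatives.

**Ordering-based causal discovery.** SCORE [8] and CaPS [1] remove leaves using derivatives of the log-density. Zhu et al. [9] analyze such procedures with neural score estimators. FiCS [3] proves high-dimensional consistency of a Fisher criterion using marginals whose size is governed by the in-degree. We take the leaf principles from [1, 8] and bound their statistical cost on dense graphs.

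**Learning under concentrated measures.** Bizeul and Klartag [10] learn Lipschitz functions from subexponentially many samples under log-concave designs with good polynomial approximation; see also [11, 12]. Our design is unknown and in general not log-concave. Relations between low-order moments and total variation after noise are studied in [13].

Our proofs borrow several ideas: iterating the Poincaré inequality after centering derivatives [14], the martingale of stochastic localization [15], and coupling against a stationary trajectory [16]. Weak Poincaré inequalities are connected to annealing in [17].

## 3 Preliminaries

Throughout, $C$ and $c$ are positive absolute constants that may change between lines, and $d\ge2$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The letter $Z$ denotes an independent standard Gaussian vector.

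### 3.1 Structural Equation Model

The data are $n$ independent copies of $X\in\mathbb R^d$, where
$$X_i=f_i(X_{pa(i)})+\sigma_i\xi_i,\qquad \xi\sim N(0,I_d),\tag{1}$$
and the parent sets form an unknown DAG. Let $\partial f=(\partial_jf_i)_{i,j}$ be the Jacobian. Solving (1) gives $X=\Phi(\xi)$. The inverse map is $\Psi_i(x)=(x_i-f_i(x))/\sigma_i$, and the density of $X$ is proportional to $\exp(-|\Psi|^2/2)$.

### 3.2 Topological Ordering

**Definition.** A set $S$ is *ancestral* if it contains the parents of its members. A *leaf* of $S$ is a member with no child in $S$. Deleting leaves keeps a set ancestral, and reversing the order of deletion gives a topological ordering.

**Statistics.** For $j\in S$, let $s_j=\partial_j\log p_S$, where $p_S$ is the density of $X_S$. Define
$$J_j(S)=\mathbb E\,s_j(X_S)^2,\qquad v_j(S)=\mathbb E\operatorname{Var}(X_j\mid X_{S\setminus j}),\qquad \mathcal P_{ij}=\frac{\mathbb E(\partial_jf_i)^2}{\sigma_i^2}.$$
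Here $-J_j(S)$ is the expected Hessian entry used by CaPS, and $\mathcal P_{ij}$ is its parent score. For ancestral $S$ we have $s_j=-\xi_j/\sigma_j+\sum_{i\in S}\xi_i\,\partial_jf_i/\sigma_i$. The terms are orthogonal, which gives the identity of [1]:
$$J_j(S)=\sigma_j^{-2}+\sum_{i\in S}\mathcal P_{ij}.\tag{2}$$
A leaf has $J_j(S)v_j(S)=1$. In general the Cramér–Rao inequality gives $J_j(S)v_j(S)\ge1$, with equality only if $\partial_js_j$ is constant.

## 4 Causal Discovery on Dense Graphs

### 4.1 Estimating the Expected Hessian

**Assumption 1 (Regularity).** The map $f$ is $C^2$, and for a known $L\ge2$ and all $i,x,x'$:

*(i) Scale.* $1\le\sigma_i\le L$ and $|\mathbb EX_i|\le L$.

*(ii) Conditioning.* $\|\partial f(x)\|\le L$ and $\|(I-\partial f(x))^{-1}\|\le L$.

*(iii) Smoothness.* $\|\partial f(x)-\partial f(x')\|_F\le L|x-x'|$.

For linear relations, (iii) is automatic and (ii) amounts to bounds on the eigenvalues of the covariance. For a nonlinear example, take an acyclic network $f(x)=A\,g(Wx)$ of any width, with a coordinatewise activation satisfying $|g'|,|g''|\le1$. If $\|A\|\le1/2$ and $\|W\|\le1$, then (ii) and (iii) hold with $L=2$, even on a complete DAG. Every ancestral submodel inherits Assumption 1.

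**Theorem 1.** *Let Assumption 1 hold, let $\varepsilon,\delta\in(0,1)$, and suppose*
$$n\ \ge\ \exp\!\Big(\frac{CL^8}{\varepsilon}\log^6\frac{dL}{\varepsilon}\Big)\log\frac2\delta.\tag{3}$$
*There are estimators $\hat J_j(S)$ and $\hat v_j(S)$, defined for all $j\in S\subseteq[d]$, such that with probability at least $1-\delta$, for every ancestral $S$ and every $j\in S$,*
$$|\hat J_j(S)-J_j(S)|\le\varepsilon,\qquad \hat v_j(S)\ge v_j(S)-\varepsilon,$$
*and also $\hat v_j(S)\le v_j(S)+\varepsilon$ if $j$ is a leaf of $S$.*

The theorem follows from two propositions. The first holds for any Lipschitz map.

**Proposition 1 (Learning the perturbed law).** *For $\Lambda\ge1$, let $\mathcal Q_\Lambda$ be the set of laws of $F(\xi)+Z$, where $F:\mathbb R^d\to\mathbb R^d$ is $\Lambda$-Lipschitz and $|\mathbb EF_i(\xi)|\le\Lambda$ for all $i$. Let $\eta\in(0,1/2)$. From $\exp(C\Lambda^2\log^4(d\Lambda/\eta))\log(2/\delta)$ samples of any $Q\in\mathcal Q_\Lambda$, one can select $\hat Q\in\mathcal Q_\Lambda$ such that $\mathrm{TV}(\hat Q,Q)\le\eta$ with probability at least $1-\delta$.*

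The second says that smooth functions of $X$ can be recovered from the perturbed data.

**Proposition 2 (Recovery after perturbation).** *Consider a model with at most $d$ nodes that satisfies Assumption 1. Let $Y=X+\tau Z$ with $\tau\in(0,1)$, put $D=dL/\tau$, and suppose $\tau\le c/(L\log D)$. If $G\in C^1$ and $|G(x)|+|\nabla G(x)|\le B(1+|x|)$, then*
$$\mathbb E\operatorname{Var}(G(X)\mid Y)\le C\tau^2\log D\;\mathbb E|\nabla G(X)|^2+B^2D^{-10}.$$

The difficulty is that the posterior of $X$ given $Y$ need only be log-concave near typical points, so it could split into distant clusters. We exclude this by building an approximate posterior sample one node at a time, in causal order.

*Proof of Theorem 1 (outline; the full proof is in Appendices A.1–A.3).* Add noise of variance $\tau^2\asymp\varepsilon/(L^4\log^2(dL/\varepsilon))$ to the data. Learn the law of $Y$ by Proposition 1, and compute $\hat J$ and $\hat v$ from the fitted law. After Gaussian smoothing, both statistics are continuous in total variation. The smoothing lowers $J_j(S)$ by exactly $\mathbb E\operatorname{Var}(s_j\mid Y_S)$, which Proposition 2 bounds. ∎

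### 4.2 Leaf Nodes Discrimination

Let $S_0=[d]$, and obtain $S_{m+1}$ from $S_m$ by deleting all its leaves.

**Assumption 2 (Margin).** For a known $\Delta\in(0,1]$, a specified **one** of the following holds.

*(i) CaPS margin.* In every ancestral set $S$, each non-leaf $j$ has $J_j(S)\ge\min_{l\in S}J_l(S)+\Delta$.

*(ii) Total-effect margin.* The noise variances are equal, and each non-leaf $j$ of each $S_m$ has $\sum_{i\in S_m}\mathcal P_{ij}\ge\Delta$.

*(iii) Nonlinearity margin.* Each non-leaf $j$ of each $S_m$ has $J_j(S_m)v_j(S_m)\ge1+\Delta$.

By (2), condition (i) holds for some $\Delta>0$ under the non-decreasing variance condition of [1], provided every edge has a positive parent score. It also holds if the non-weak effect condition of [1] is strict in every ancestral set. Condition (ii) allows fully connected layers in which each edge has a score of order $1/d$. Condition (iii) holds for some $\Delta>0$ whenever the population criterion of SCORE separates leaves from non-leaves.

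> **Algorithm 1: Ordering and parent scores from perturbed data**
>
> 1. Compute $\hat J$ and $\hat v$ as in Theorem 1. Set $S=[d]$, $\pi=[\,]$ and $\hat{\mathcal P}=0$.
> 2. For $j\in S$, set $R_j=\hat J_j(S)$ under (i) or (ii), and $R_j=\hat J_j(S)\hat v_j(S)$ under (iii).
> 3. Let $E=\{j\in S:R_j\le\min_{l\in S}R_l+\Delta/2\}$.
> 4. For $i\in E$ and $j\in S\setminus E$, set $\hat{\mathcal P}_{ij}=\hat J_j(S)-\hat J_j(S\setminus i)$.
> 5. Prepend $E$ to $\pi$ and delete it from $S$. If $S\neq\emptyset$, go to step 2. Otherwise return $\pi,\hat{\mathcal P}$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $0<\varepsilon\le\Delta/(16L^4)$, and let $n$ satisfy (3). With probability at least $1-\delta$, Algorithm 1 returns a topological ordering. In particular, for fixed $L$ and $\delta$, a sample of size $\exp(O(\Delta^{-1}\log^6(d/\Delta)))$ suffices.*

*Proof.* Work on the event of Theorem 1, and argue by induction on the rounds.

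Under (i), a non-leaf of an ancestral $S$ has $R_j\ge\min_lR_l+\Delta-2\varepsilon$. So $E$ is a nonempty set of leaves.

Under (ii) or (iii), suppose $S=S_m$. All leaves share one population value $R^*$, equal to $\sigma^{-2}$ or $1$ respectively. By (2), the Cramér–Rao inequality and $\operatorname{Var}X_j\le L^4$, both $J_j(S)$ and $v_j(S)$ lie in $[1/(2L^2),L^4]$. Theorem 1 therefore gives $|R_j-R^*|\le3L^4\varepsilon$ for leaves and $R_j\ge R^*+\Delta-3L^4\varepsilon$ for non-leaves. Since $3L^4\varepsilon<\Delta/4$, the set $E$ consists of exactly the leaves, and the next set is $S_{m+1}$. ∎

### 4.3 Parent Scores and Pruning

**Corollary 1.** *Under the hypotheses of Theorem 2 and on the same event, $\max_{i,j}|\hat{\mathcal P}_{ij}-\mathcal P_{ij}|\le2\varepsilon$. Keeping the pairs with $\hat{\mathcal P}_{ij}>2\varepsilon$ produces no false edge and retains every edge with $\mathcal P_{ij}>4\varepsilon$.*

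*Proof.* In step 4, $i$ is a leaf of $S$, so $S$ and $S\setminus i$ are ancestral. By (2), $J_j(S)-J_j(S\setminus i)=\mathcal P_{ij}$. The entries that are never updated correspond to non-edges. ∎

### 4.4 Computational Complexity

Step 1 searches a finite family of distributions whose *logarithmic* size is quasi-polynomial. We make no claim of a polynomial or quasi-polynomial running time. The theorems also do not cover the kernel Stein estimator used in the implementation of CaPS.

## 5 Lower Bound

**Theorem 3.** *There is an absolute $c>0$ such that the following holds for $d^{-1/3}\le\Delta\le c$. Suppose a procedure returns a topological ordering with probability at least $2/3$ on every model satisfying Assumption 1 with $L=3$ and Assumption 2(i). Then*
$$n\ \ge\ d^{\,c/(\Delta\log(1/\Delta))}.$$

The proof is in Appendix A.4. It gives one node a smooth random mechanism that looks like extra Gaussian noise until the sample is very large. This hides the direction of a linear edge leaving that node.

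Let $n^*$ be the minimax sample size for this class and range of $\Delta$. Theorems 2 and 3 give
$$\frac{c\log d}{\Delta\log(1/\Delta)}\ \le\ \log n^*\ \le\ \frac{C\log^6d}{\Delta}.$$
In particular, no bound polynomial in both $d$ and $1/\Delta$ is possible.

## 6 Conclusion

In smooth, well-conditioned Gaussian additive noise models, the expected Hessian can be estimated without sparsity or additivity from quasi-polynomially many samples. With a margin $\Delta$, this yields the ordering and the parent scores. Up to logarithms, the exponent of the sample size is set by $1/\Delta$ and not by the number of variables.

Two questions remain. (1) Can the same guarantee be achieved in quasi-polynomial time? (2) At a fixed margin, do polynomially many samples suffice?

## Appendix A: Theoretical Analysis

### A.1 The Proof of Proposition 1

A random vector $U$ has *Poincaré constant at most $a$* if $\operatorname{Var}g(U)\le a\,\mathbb E|\nabla g(U)|^2$ for smooth $g$. Such a vector has all moments. A $\lambda$-Lipschitz image of a standard Gaussian has constant at most $\lambda^2$.

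**Lemma 1.** *Let $r\ge1$ be an integer, let $U$ have Poincaré constant at most $1/(2r)$, and put $Y=U+Z$. If $\varphi(Y)\in L^2$ is orthogonal to all polynomials in $Y$ of degree less than $r$, then*
$$\mathbb E\big[\mathbb E[\varphi(Y)\mid U]^2\big]\le2^{-r}\,\mathbb E\varphi(Y)^2.$$

*Proof.* The function $\psi(u)=\mathbb E\varphi(u+Z)$ is smooth. Put $b_j=\mathbb E\|\nabla^j\psi(U)\|_F^2/j!$. Parseval's identity for the Hermite expansion in $Z$ gives $\mathbb E\varphi(Y)^2=\sum_jb_j$.

Fix $1\le k\le r$. Solving from the top degree downward, choose a polynomial $\bar q$ of degree less than $k$ with $\mathbb E\nabla^j(\psi-\bar q)(U)=0$ for all $j<k$. Gaussian convolution is invertible on polynomials of degree less than $k$, so $\bar q(u)=\mathbb Eq(u+Z)$ for one such polynomial $q$.

Let $b'_j$ be the corresponding numbers for $\varphi-q$. Then $b'_j=b_j$ for $j\ge k$. For $j<k$, the Poincaré inequality applied entrywise gives
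$$b'_j\le\frac{j+1}{2r}\,b'_{j+1}\le\tfrac12b'_{j+1}.$$
Hence $\sum_{j<k}b'_j\le b_k$. Orthogonality gives $\mathbb E\varphi^2\le\mathbb E(\varphi-q)^2$, so
$$\sum_{j<k}b_j\le\sum_{j<k}b'_j\le b_k.$$
Thus the partial sums of the $b_j$ at least double at each of the first $r$ steps, and $b_0\le2^{-r}\sum_jb_j$. ∎

**Lemma 2.** *Let $U,U'\in\mathbb R^d$ have Poincaré constants at most $1/(2r)$, and let $\mathbb E|U|^2,\mathbb E|U'|^2\le R^2$ with $R\ge d+r$. If $|\mathbb EU^\alpha-\mathbb EU'^\alpha|\le\zeta$ for all multi-indices with $|\alpha|\le2r$, then*
$$\mathrm{TV}(U+Z,U'+Z)^2\le2d\,2^{-r}+R^{Cr}\zeta.$$

*Proof.* Fix $t\in(0,1]$ and put $Y=\sqrt t\,U+Z$. Let $m(Y)=\mathbb E[U\mid Y]$. Let $q$ minimize $\mathcal R(q)=\mathbb E|U-q(Y)|^2$ over polynomial maps of degree less than $r$. Primes denote the same objects for $U'$.

The function $\varphi=m_i-q_i$ is orthogonal to polynomials of degree less than $r$, and $\mathbb E\varphi^2=\mathbb E[\varphi(Y)(U_i-\mathbb EU_i)]$. Lemma 1 for $\sqrt t\,U$ and Cauchy–Schwarz give $\mathbb E\varphi^2\le2^{-r}$. Therefore
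$$\mathbb E|m-q|^2(Y)\le d\,2^{-r},\qquad\mathbb E|m'-q'|^2(Y')\le d\,2^{-r}.$$

Next we bound the coefficients of $q$. Since $\mathbb E|q(Y)|^2\le R^2$, Markov's inequality gives a point $u$ with $|u|\le2R$ and $\mathbb E|q(u+Z)|^2\le2R^2$. Expand $q$ in normalized Hermite polynomials centered at $u$. Each coordinate has at most $(d+1)^r$ terms, with coefficients of size at most $\sqrt2R$. The monomial coefficients of each such Hermite polynomial have absolute sum at most $(1+2R+\sqrt r)^r$. So those of $q$, and likewise of $q'$, have absolute sum at most $R^{Cr}$.

It follows that $|\mathcal R-\mathcal R'|\le R^{Cr}\zeta$ at both $q$ and $q'$. Using $\mathcal R(q)\le\mathcal R(q')$, we obtain
$$\mathbb E|m'-q|^2(Y')=\mathbb E|m'-q'|^2(Y')+\mathcal R'(q)-\mathcal R'(q')\le d\,2^{-r}+R^{Cr}\zeta.$$

Now let a fair sign select $U$ or $U'$, and observe $\theta_t=tU+W_t$ or $tU'+W_t$ accordingly, where $W$ is a Brownian motion. Let $p_t,p'_t$ be the two densities of $\theta_t$. The posterior mean of the sign is the bounded martingale $M_t(\theta_t)$, where $M_t=(p_t-p'_t)/(p_t+p'_t)$. It starts at $0$.

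Viewing $m,m'$ as functions of $\theta=\sqrt t\,y$, we have $\nabla M_t=\frac12(1-M_t^2)(m-m')$. Also $(p_t+p'_t)(1-M_t^2)\le4\min(p_t,p'_t)$. Hence
$$\mathbb E|\nabla M_t(\theta_t)|^2\le\tfrac12\int\min(p_t,p'_t)|m-m'|^2\le\mathbb E|m-q|^2(Y)+\mathbb E|m'-q|^2(Y').$$
By Itô's formula, $\mathrm{TV}^2=(\mathbb E|M_1|)^2\le\mathbb EM_1^2=\int_0^1\mathbb E|\nabla M_t(\theta_t)|^2dt$. This proves the lemma. ∎

**Proof of Proposition 1.** We write each law as a mixture of pieces to which Lemma 2 applies. Put $\ell=\log(d\Lambda/\eta)$. Choose $r=\lceil C\ell\rceil$ with $2d\,2^{-r}\le\eta^2/8$, and set $s=1/(2r\Lambda^2)$.

Write $\xi=\sqrt{1-s}\,V+\sqrt s\,V'$ with $V,V'$ independent standard Gaussians. Given $V=v$, the vector $F(\xi)$ has Poincaré constant at most $1/(2r)$. We have $|V|\le\sqrt{2d/\eta}$ with probability at least $1-\eta/2$. For such $v$, since $|F(0)|\le2\Lambda\sqrt d$, Lemma 2 applies with $R=e^{C\ell}$.

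For $|\alpha|\le2r$, Hölder's inequality and Gaussian concentration give
$$\|F^\alpha\|_{L^2}\le(C\Lambda\sqrt r)^{2r}\le e^{C\ell^2}.$$
The conditional moment $\mu_\alpha(v)=\mathbb E[F(\xi)^\alpha\mid V=v]$ is obtained from $F^\alpha$ by multiplying its Hermite coefficients of order $k$ by $(1-s)^{k/2}$.

Partition the maps $F$ into cells by rounding all orthonormal Hermite coefficients of order less than $K$, of all $F^\alpha$ with $|\alpha|\le2r$, to multiples of $e^{-sK/2}(d+1)^{-K/2}$. If $F,F'$ lie in the same cell, then
$$\|\mu_\alpha-\mu'_\alpha\|_{L^2}\le e^{-sK/2}+2e^{C\ell^2}(1-s)^{K/2}\le e^{C\ell^2-sK/2}.$$
Condition both laws on the same $V$, and apply Lemma 2 with $\zeta=\sum_\alpha|\mu_\alpha(V)-\mu'_\alpha(V)|$. Convexity of total variation and Jensen's inequality give
$$\mathrm{TV}\big(F(\xi)+Z,\,F'(\xi)+Z\big)\le\frac\eta2+\Big(\frac{\eta^2}8+e^{C\ell^2-sK/2}\Big)^{1/2}\le\eta$$
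for a suitable $K=\lceil C'\ell^2/s\rceil=O(\Lambda^2\ell^3)$.

There are at most $(d+1)^{2r+K}$ rounded coefficients, each with at most $e^{CK\ell}$ values. Taking one law from each nonempty cell gives an $\eta$-net $\mathcal N\subset\mathcal Q_\Lambda$ with $\log|\mathcal N|\le\exp(C\Lambda^2\ell^4)$.

The minimum-distance estimator over a finite class [18, Chapter 6] satisfies, with probability at least $1-\delta$,
$$\mathrm{TV}(\hat Q,Q)\le3\min_{Q'\in\mathcal N}\mathrm{TV}(Q',Q)+C\sqrt{\log(2|\mathcal N|/\delta)/n}.$$
Using an $\eta/4$-net completes the proof. ∎

### A.2 The Proof of Proposition 2

Label the nodes in causal order. We write the proof for exactly $d$ nodes; it only uses $d$ as an upper bound. The map $\Phi$ is $L^2$-Lipschitz and $\Psi$ is $2L$-Lipschitz, so
$$|x|\le2L^2\sqrt d+L^2|\Psi(x)|,\qquad|\Psi(x)|\le4L^3\sqrt d\,(1+|x|).\tag{4}$$
Assumption 1(iii) says that $\sum_i|\nabla^2f_i\,w|^2\le L^2|w|^2$ for all $w$. Thus
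$$\sum_i(\nabla^2f_i)^2\preceq L^2I,\qquad\Big\|\sum_ia_i\nabla^2f_i\Big\|\le L|a|.\tag{5}$$

We use the parameters
$$r=D^{-C_1},\qquad\rho=rD^{-4},\qquad N=\lceil D^{C_2}\rceil,\qquad T=2\tau^2\log(2N+2).$$
The absolute constant $C_1$ is chosen first, then $C_2$, and finally the constant $c$ of the proposition. Constants written $C$ in Steps 1–5 do not depend on these choices. A probability is called *negligible* if, for any prescribed absolute $K$, it is at most $D^{-K}$ once $c$ is small enough. For small $c$, $D$ is large, $\tau\le1/2$ and $T\le1$.

**Step 1: Mollification.** Let $\tilde f$ be the convolution of $f$ with $N(0,r^2I)$, and let $\tilde X$ solve (1) with $\tilde f$. Convolution preserves the ordering, the bound on $\|\partial f\|$, and (5). It also makes each $\nabla^2\tilde f_i$ Lipschitz in operator norm, with constant $L/r$.

We have $|\tilde f-f|\le Lr\sqrt d$. The chain rule for relative entropy and Pinsker's inequality therefore give a coupling with $\mathbb P(X\ne\tilde X)\le Dr$. By (4), both vectors have fourth moments at most $D^C$. In Steps 2–4 we work with the mollified model and omit tildes.

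**Step 2: Typical trajectories contract.** The posterior of $X_{\le k}$ given $Y_{\le k}=y$ has potential
$$\mathcal U_k(x)=\frac12\sum_{i\le k}\Psi_i(x)^2+\frac{|x-y|^2}{2\tau^2}.$$
Its Hessian satisfies
$$\nabla^2\mathcal U_k\succeq\tau^{-2}I-H_k,\qquad H_k=\sum_{i\le k}\Psi_i\,\nabla^2f_i/\sigma_i.$$
Call $x\in\mathbb R^k$ *regular* if $|\Psi_{\le k}(x)|\le D$ and $\lambda_{\max}(H_k(x))\le1/(4\tau^2)$. Within distance $4\rho$ of a regular point, $H_k$ changes by at most $8L^2\rho+4\sqrt d\,DL\rho/r\le1$. On that ball, therefore,
$$\nabla^2\mathcal U_k\succeq I/(2\tau^2).\tag{6}$$

We use the following case of the tail bound for adapted matrix sequences in [19]. If the symmetric matrices $A_i$ have size at most $d$, depend only on $\xi_{<i}$, and satisfy $\sum_iA_i^2\preceq L^2I$, then
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_i\xi_iA_i\Big)\ge u\Big)\le d\,e^{-u^2/(2L^2)}.$$
Since $\Psi(X)=\xi$, this bound and (5) show that $X_{\le k}$ is regular except with negligible probability.

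Consider the diffusion $dx_t=-\nabla\mathcal U_k(x_t)\,dt+\sqrt2\,dW^k_t$, with independent Brownian motions $W^1,\dots,W^d$. The drift is locally Lipschitz with linear growth, and the posterior is reversible for it. Let $\Gamma_k(x)$ be the position at time $T$ when started from $x$. All starting points use the same $y$ and $W^k$.

Put $t_m=mT/N$. Call $(x,y,W^k)$ *stable* if the trajectory from $x$ is regular at every $t_m$, $0\le m\le N$, and stays within $\rho$ of $x_{t_m}$ on each interval $[t_m,t_{m+1}]$.

Suppose the triple is stable and $|x'-x|\le2\rho$. While the two trajectories are within $3\rho$ of each other, (6) gives $\frac d{dt}|x'_t-x_t|^2\le-\tau^{-2}|x'_t-x_t|^2$. So they never separate, and
$$|\Gamma_k(x')-\Gamma_k(x)|\le2\rho\,e^{-T/(2\tau^2)}=\frac\rho{N+1}.\tag{7}$$

Start from $(x,y)=(X_{\le k},Y_{\le k})$. Then $(x_t,y)$ has the same law for every $t$, and $\mathbb E|\nabla\mathcal U_k(x_t)|^8\le D^C$. The largest displacement within one interval therefore has eighth moment at most $D^CN^{-4}$. Markov's inequality and a union bound give
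$$\mathbb P\big((X_{\le k},Y_{\le k},W^k)\text{ is not stable}\big)\le p:=D^C\rho^{-8}N^{-3}.\tag{8}$$

**Step 3: A chain of stable starting points.** Let $x^{k-1}_t$ be the level $k-1$ trajectory started from $X_{<k}$; it is empty for $k=1$. Let $Z'$ be a fresh standard Gaussian vector. For $0\le m\le N$, define
$$\zeta_m=\cos\Big(\frac{\pi m}{2N}\Big)Z_k+\sin\Big(\frac{\pi m}{2N}\Big)Z'_k,\qquad z_m=\big(x^{k-1}_{t_m},\ Y_k-\tau\zeta_m\big).$$
Then $z_0=X_{\le k}$ and $z_N=(\Gamma_{k-1}(X_{<k}),\,Y_k-\tau Z'_k)$.

The last coordinate of $z_m$ equals $f_k(x^{k-1}_{t_m})+\sigma_k(\xi_k+w)$, where
$$w=\frac{f_k(X_{<k})-f_k(x^{k-1}_{t_m})+\tau(Z_k-\zeta_m)}{\sigma_k}.$$
Moreover, $Y_k$ is that coordinate plus $\tau\zeta_m$.

The noise $\xi_k$ is independent of $(w,x^{k-1}_{t_m},Y_{<k},\zeta_m,W^k)$. By stationarity, $(x^{k-1}_{t_m},Y_{<k})$ has the law of $(X_{<k},Y_{<k})$, and $\zeta_m$ is a standard normal independent of this pair and of $W^k$. So if $\xi_k+w$ were replaced by $\xi_k$, the triple $(z_m,Y_{\le k},W^k)$ would have exactly the law in (8). The Gaussian change of measure and Cauchy–Schwarz give
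$$\mathbb P\big((z_m,Y_{\le k},W^k)\text{ is not stable}\big)\le e^2\sqrt p+\mathbb P(|w|>2).\tag{9}$$

To bound $w$, use the forward–backward decomposition [20]. Apply Itô's formula to $f_k$ along the stationary trajectory and along its time reversal, and subtract. The drift terms cancel. Thus $2(f_k(x^{k-1}_{t_m})-f_k(X_{<k}))$ is a difference of the terminal values of two continuous martingales, each with quadratic variation at most $2L^2T$. Hence
$$\mathbb P\big(|f_k(x^{k-1}_{t_m})-f_k(X_{<k})|>1\big)\le4e^{-1/(4L^2T)}.$$
This is negligible because $\tau\le c/(L\log D)$. The probability that $\tau|Z_k-\zeta_m|>1$ is also negligible.

Summing (9) over $k$ and $m$ gives a failure probability of at most $D^C\rho^{-4}N^{-1/2}$. For $C_2$ large, the following therefore hold with probability at least $1-r$, for all $k$ and $m$:

- the triple $(z_m,Y_{\le k},W^k)$ is stable;
- $|z_{m+1}-z_m|\le2\rho$ whenever $m<N$.

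The second statement uses stability at level $k-1$ and $|\zeta_{m+1}-\zeta_m|\le\pi(|Z_k|+|Z'_k|)/(2N)$.

**Step 4: Reconstruction from $Y$.** Starting from the empty vector $A_0$, define
$$A_k=\Gamma_k\big(A_{k-1},\,Y_k-\tau Z'_k\big).$$
This uses only $Y$ and the independent randomness $(Z',W^1,\dots,W^d)$. On the event of Step 3, we claim that
$$|A_k-\Gamma_k(X_{\le k})|\le\rho\quad\text{for all }k.\tag{10}$$
Suppose this holds for $k-1$. Then $z_{N+1}:=(A_{k-1},Y_k-\tau Z'_k)$ is within $\rho$ of $z_N$. Apply (7) to the $N+1$ consecutive pairs in $z_0,\dots,z_{N+1}$ and add the bounds. This gives (10) for $k$.

**Step 5: The predictor.** Restore the tildes. Run the recursion of Step 4, with the mollified potentials, on the original observation $Y=X+\tau Z$. Put $\hat G=G(A_d)$ if $|A_d|\le D^4-1$, and $\hat G=0$ otherwise. Then $|\hat G|\le BD^4$. Since $\hat G$ uses only $Y$ and independent randomness,
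$$\mathbb E\operatorname{Var}(G(X)\mid Y)\le\mathbb E(G(X)-\hat G)^2.$$

Let $\tilde x_T$ be the endpoint of the level $d$ diffusion started from $\tilde X$ with observation $\tilde X+\tau Z$. With probability at least $1-2Dr$, we have $X=\tilde X$ and the event of Step 3 holds. Then $\tilde x_T$ is regular, so (4) gives $|\tilde x_T|\le D^4-2$, and (10) gives $|\hat G-G(\tilde x_T)|\le BD^4\rho$. Applying Cauchy–Schwarz on the complementary event yields
$$\mathbb E(G(X)-\hat G)^2\le2\,\mathbb E\big(G(\tilde X)-G(\tilde x_T)\big)^2+B^2D^C\sqrt r.$$
By reversibility, the spectral theorem and $1-e^{-u}\le u$,
$$\mathbb E\big(G(\tilde X)-G(\tilde x_T)\big)^2\le2T\,\mathbb E|\nabla G(\tilde X)|^2\le2T\,\mathbb E|\nabla G(X)|^2+B^2D^C\sqrt r.$$
Choose $C_1$ so that the remainders total at most $B^2D^{-10}$. Since $T=O(\tau^2\log D)$, the proposition follows. ∎

### A.3 The Proof of Theorem 1

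Put $\ell=\log(dL/\varepsilon)$ and $\tau^2=c_0\varepsilon/(L^4\ell^2)$. For a small absolute $c_0$, Proposition 2 applies to every ancestral submodel. Let $J^\tau_j(S)$ and $v^\tau_j(S)$ denote the statistics of $Y=X+\tau Z$.

**Effect of the perturbation.** Let $S$ be ancestral. The score of $Y_S$ is $\mathbb E[s(X_S)\mid Y_S]$, so
$$J_j(S)-J_j^\tau(S)=\mathbb E\operatorname{Var}(s_j\mid Y_S).$$
Within the submodel,
$$\nabla s_j=-\partial\Psi^\top\partial\Psi\,e_j+\sum_i\xi_i\nabla^2f_i\,e_j/\sigma_i.$$
The terms of the sum are orthogonal, so (5) gives $\mathbb E|\nabla s_j|^2\le34L^4$. By (4) and (5), both $s_j$ and $f_j$ satisfy the growth condition of Proposition 2 with $B=D^4$. For small $c_0$ we conclude that
$$0\le J_j(S)-J^\tau_j(S)\le CL^4\tau^2\log D+D^{-2}\le\varepsilon/2.$$

Also, $v_j^\tau(S)=\tau^2+\mathbb E\operatorname{Var}(X_j\mid Y_{S\setminus j})\ge v_j(S)$. If $j$ is a leaf, then $S\setminus j$ is ancestral, and Proposition 2 gives
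$$v_j^\tau(S)-v_j(S)=\tau^2+\mathbb E\operatorname{Var}(f_j\mid Y_{S\setminus j})\le\varepsilon/2.$$

**Effect of estimation.** The law of $Y/\tau$ lies in $\mathcal Q_\Lambda$ with $\Lambda=L^2/\tau$, and we can sample it by perturbing the data. Proposition 1 gives, after rescaling, a fitted law within total variation $\eta$ of the law of $Y$. Define $\hat J$ and $\hat v$ from the fitted law. All its marginals have the same accuracy $\eta$.

Let $p$ be the density of any vector $U+\tau Z$. Conditioning on that vector,
$$\frac{\partial_j^2\sqrt p}{\sqrt p}=\frac1{\tau^2}\Big(\tfrac12\mathbb E[Z_j^2-1\mid\cdot\,]-\tfrac14\mathbb E[Z_j\mid\cdot\,]^2\Big),$$
so $\|\partial_j^2\sqrt p\|_2\le2/\tau^2$. The Fisher information equals $4\|\partial_j\sqrt p\|_2^2$. For the true and fitted $S$-marginals $p$ and $\hat p$, integration by parts gives
$$|\hat J_j(S)-J^\tau_j(S)|=4\big|\big\langle\sqrt p-\sqrt{\hat p},\ \partial_j^2(\sqrt p+\sqrt{\hat p})\big\rangle\big|\le C\sqrt\eta/\tau^2.$$

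Under both laws, $\mathbb EY_j^4\le CL^8$. Clipping the response $Y_j$ to $[-b,b]$ changes the root of its minimal mean squared prediction error by at most $CL^4/b$. For the clipped response, predictors may be taken in $[-b,b]$, so the two minimal mean squared errors differ by at most $4b^2\eta$. Choosing $b=L^2\eta^{-1/4}$ gives
$$|\hat v_j(S)-v^\tau_j(S)|\le CL^4\eta^{1/4}.$$

With $\eta=(c\varepsilon\tau^2/L^4)^4$, both estimation errors are at most $\varepsilon/2$. Finally, $\Lambda^2=O(L^8\ell^2/\varepsilon)$ and $\log(d\Lambda/\eta)=O(\ell)$, so (3) provides the sample size that Proposition 1 requires. ∎

### A.4 The Proof of Theorem 3

Let $k=\lfloor c_1/(\Delta\log(1/\Delta))\rfloor$ for a small absolute $c_1$, and let $m=\lfloor(d-2)/k\rfloor$. If the constant $c$ in the theorem is small enough, then $k$ is large, $m\ge k^2$ and $2m\ge d^{2/3}$.

**A smooth random function.** For $\theta\in\mathbb R^m$, let $\phi(\theta)=m^{-1/2}(\cos\theta_j,\sin\theta_j)_{j\le m}$, a unit vector in $\mathbb R^{2m}$. Let $\mathcal T$ be a $k$-linear form on $\mathbb R^{2m}$ with independent standard normal entries. Define
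$$H(\theta^1,\dots,\theta^k)=\mathcal T\big(\phi(\theta^1),\dots,\phi(\theta^k)\big).$$
We claim that with probability at least $0.95$,
$$\sup|\nabla H|+\sup\|\nabla^2H\|\le C\sqrt{k\log k}.\tag{11}$$

Let $\|\mathcal T\|$ be the supremum of $|\mathcal T|$ over unit vectors. It is at most twice the maximum over a product of $1/(2k)$-nets, which has at most $(1+4k)^{2mk}$ points. Hence $\|\mathcal T\|\le C\sqrt{mk\log k}$ with probability at least $0.98$. Differentiating twice gives $\|\nabla^2H\|\le\|\mathcal T\|(k/m+m^{-1/2})$, which proves the Hessian bound.

At a fixed point, $\nabla H\sim N(0,I_{km}/m)$, because the tensors defining its coordinates are orthogonal with norm $m^{-1/2}$. Take a grid of mesh at most $k^{-2}$ in each angle, with at most $(7k^2)^{km}$ points. A chi-squared tail bound gives $|\nabla H|\le C\sqrt{k\log k}$ on the whole grid with probability at least $0.98$. By multilinearity, moving to the nearest grid point changes $\nabla H$ by at most $\|\mathcal T\|/\sqrt{km}$. This proves (11).

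Let $\vartheta$ be $2\pi$ times the standard normal distribution function, applied coordinatewise, and set $h=H\circ\vartheta$. Since $\vartheta'$ and $\vartheta''$ are bounded, $h$ also satisfies (11). For a standard Gaussian input the angles are independent and uniform, so $h$ has mean zero.

**The models.** Take $d-2$ independent $N(0,1)$ roots, and feed $km$ of them to $h$. With $a^2=8\Delta$ and $b^2=a^2/(1+a^2)$, add two nodes:
$$X_u=2a\,h(X_{\rm roots})+2\xi_u,\qquad X_v=bX_u+2\xi_v.$$
For small $c_1$, (11) gives $2a|\nabla h|\le1$ and $2a\|\nabla^2h\|\le1$. Then $\|\partial f\|\le1$ and $(\partial f)^3=0$, so Assumption 1 holds with $L=3$.

An ancestral set with a non-leaf contains $u$, and its smallest $J$ equals $1/4$. Every root has $J\ge1$. If $u$ is a non-leaf, then $J_u=1/4+b^2/4\ge1/4+\Delta$. So Assumption 2(i) holds.

A second family of models is obtained by exchanging $u$ and $v$. No ordering is valid for both families.

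**Indistinguishability.** Average over $\mathcal T$ and condition on the roots of all $n$ samples. The $n$ values of $h$ then have law $N(0,\Sigma)$, where $\Sigma$ has unit diagonal. Each off-diagonal entry is a product of $k$ independent factors of the form $m^{-1}\sum_j\cos(\theta_j-\theta'_j)$, each with second moment $1/(2m)$. Thus
$$\mathbb E\|\Sigma-I\|_F\le n(2m)^{-k/2}.$$
We also have $\mathrm{TV}(N(0,\Sigma),N(0,I))\le2\|\Sigma-I\|_F$. This follows from Pinsker's inequality when the norm is at most $1/2$, and is trivial otherwise.

Let $Q_0$ be the law of the sample when the values of $h$ are replaced by independent standard normals. Under $Q_0$, each pair $(X_u,X_v)$ is a centered Gaussian independent of the roots, and both variances equal $4(1+a^2)$. So $Q_0$ is invariant under exchanging $u$ and $v$.

Now condition $\mathcal T$ on (11). The mixture over either family is within $2n(2m)^{-k/2}+0.05$ of $Q_0$ in total variation. If $n\le(2m)^{k/2}/20$, the average success probability over the two families is at most $0.65<2/3$. A successful procedure therefore needs $n>d^{k/3}/20$, which gives the stated bound after decreasing $c$. ∎
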